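# How Fast Are Fast Genetic Algorithms on Matchings?

Claude

*Autonomous unpublished manuscript*

## Abstract

Giel and Wegener showed that the (1+1) evolutionary algorithm finds a $(1+\varepsilon)$-approximate maximum matching in a graph with $n$ edges in expected time $O(n^{2\lceil 1/\varepsilon\rceil})$. Using heavy-tailed mutation, Doerr, Le, Makhmara, and Nguyen lowered this guarantee by a factor of $(1/\varepsilon)^{\Theta(1/\varepsilon)}$. We ask whether heavy tails speed up the algorithm or only its analysis.

We prove that with classic and heavy-tailed mutation alike, $O(n^{(\lfloor 1/\varepsilon\rfloor+3)/2}\log n)$ iterations suffice. This is roughly the fourth root of the previous bounds. On planar graphs and graphs of bounded degree, $O(n^2\log n)$ iterations suffice for every fixed $\varepsilon$. For worst-case initialization, the general exponent is optimal for both operators whenever $1/\varepsilon>1$ is not an integer. For random initialization, the optimal exponent is $1/(2\varepsilon)+O(1)$, and we determine it exactly on infinitely many intervals of $\varepsilon$.

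We also characterize the runtime on each individual graph. Up to a fixed polynomial factor, the worst-case time to exceed $k$ edges is the number of matchings of size $k$ divided by the number of size $k+1$. No symmetric mutation operator improves this time over the classic operator by more than that factor.

## 1 Introduction

Doerr, Le, Makhmara, and Nguyen [DLMN17] proposed to draw the mutation rate of an evolutionary algorithm (EA) from a power-law distribution. They demonstrated the resulting *fast* EA on jump functions, on vertex covers in complete bipartite graphs, and on matchings in arbitrary graphs. In the first two cases, the fast EA beats a proven lower bound for the classic EA.

For matchings, only upper bounds are compared. A matching that is not yet a $(1+\varepsilon)$-approximation has an augmenting path with at most $m=2\lceil1/\varepsilon\rceil-1$ edges. Waiting for single mutations that flip such paths gives the $O(n^{m+1})$ bound of Giel and Wegener [GW03, GW04]. Heavy tails make these mutations more likely by a factor of $m^{\Theta(m)}$. This leaves open whether long mutations are what determines the runtime.

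In this work, we show that they are not. Both algorithms can shorten an augmenting path by two-bit flips that preserve the fitness. Although these steps receive no guidance from selection, they give a far better guarantee. For constant $0<\varepsilon\le1$ and $\ell=\lfloor1/\varepsilon\rfloor$, we prove an expected runtime of
$$O\big(n^2D^{\ell-1}\log n\big)=O\big(n^{(\ell+3)/2}\log n\big),$$
where $D\le\sqrt{2n}$ is the largest average degree of a subgraph (Theorem 6). The first cases are as follows.

| Fixed fraction of the optimum | [GW03, DLMN17] | This work | This work, planar graphs |
|---|---|---|---|
| below $2/3$ | $O(n^4)$ | $O(n^2\log n)$ | $O(n^2\log n)$ |
| below $3/4$ | $O(n^6)$ | $O(n^{2.5}\log n)$ | $O(n^2\log n)$ |
| below $4/5$ | $O(n^8)$ | $O(n^3\log n)$ | $O(n^2\log n)$ |

We complement this with a lower bound of $\Omega(n^{(\ell+3)/2})$ for every integer $1\le\ell<1/\varepsilon$, again for both operators. It holds for a suitable initial matching (Theorem 9) and, when $\ell\ge3$ is odd, for the usual random initialization (Theorem 10). In particular, the exponent for random initialization is $1/(2\varepsilon)+O(1)$, with or without heavy tails. Corollary 11 states where the bounds meet.

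These results leave room for a large gain on particular graphs, or when $\varepsilon$ tends to zero and $m^{\Theta(m)}$ becomes superpolynomial. For worst-case initialization, we exclude both possibilities. Let $N_k$ be the number of matchings of size $k$ in the given graph. To exceed size $k$, the classic EA needs expected time $O((N_k/N_{k+1})\,n^5\log n)$. Every symmetric mutation operator, even one designed for this graph, needs at least $N_k/(3N_{k+1})$ iterations (Theorem 4).

## 2 Related Work

### 2.1 Evolutionary Algorithms for Matchings

Besides their approximation result, Giel and Wegener [GW03, GW04] proved that the (1+1) EA finds maximum matchings on paths in polynomial time. They also showed that exact optimization takes exponential time on layered graphs due to Sasaki and Hajek [SH88]. Our hard instances are folded versions of these graphs with a constant number of layers. For randomized local search, a polynomial bound on trees is given in [GW06]. We know of no earlier improvement of the exponent $2\lceil1/\varepsilon\rceil$ for the (1+1) EA.

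### 2.2 Markov Chains on Matchings

Jerrum and Sinclair [JS89] analyzed reversible chains on matchings, including annealing at a fixed temperature. The role of $N_k/N_{k+1}$ and the encoding used in our Theorem 4 come from their work. Lemma 3 is an instance of the path method of [DS91, Sin92]. Chen, Liu, and Vigoda [CLV21] proved optimal mixing of the Glauber dynamics on matchings in graphs of bounded degree. All these chains accept smaller matchings, which an elitist EA never does.

Closest to the fitness-preserving steps of the EA is the down-up walk on matchings of a fixed size. Jain and Mizgerd [JM24] used swaps along short augmenting paths to show that it mixes in time $|V|^{4/\delta+O(1)}$ when the size is at most $1-\delta$ times the optimum. For bounded degree, their exponent is independent of $\delta$. We need only the time to leave a fitness level, which allows much sharper estimates.

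### 2.3 Heavy-Tailed Mutation and Plateaus

Further benefits of heavy-tailed mutation were shown, for example, in [FGQW18, DR22]. Antipov and Doerr [AD21] analyzed general unbiased operators on a benchmark with one plateau. He, He, and Dong [HHD12] compared mixtures of mutation operators through spectral radii. Our Lemma 2 combines eigenvalue estimates with the fitness level method [Weg01].

## 3 Preliminaries

We write $\oplus$ for symmetric difference. The notations $\tilde O$ and $\tilde\Omega$ hide polylogarithmic factors, and *with high probability* (w.h.p.) means with probability $1-o(1)$. We use that Chernoff bounds also hold for sampling without replacement [Hoe63].

### 3.1 The Maximum Matching Problem

Let $G=(V,E)$ be a simple graph with $n\ge2$ edges, and identify bit strings with sets $x\subseteq E$. As in [DLMN17], the fitness is the lexicographically ordered pair $(-p(x),|x|)$, with penalty
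$$p(x)=\sum_{v\in V}\max\{0,\deg_x(v)-1\}.$$
An edge is *free* for $x$ if $x$ covers neither of its endpoints. Let $\nu$ be the size of a maximum matching. A *$(1+\varepsilon)$-approximation* is a matching of size at least $\nu/(1+\varepsilon)$.

Let $\mathcal M_k$ be the set of matchings of size $k$. Put $N_k=|\mathcal M_k|$ and $r_k=N_k/N_{k+1}$. The polynomial $\sum_kN_kz^k$ has only real roots [HL72], so Newton's inequalities give
$$1/n=r_0\le r_1\le\dots\le r_{\nu-1}.\tag{1}$$

### 3.2 The (1+1) EA

In each iteration, the (1+1) EA generates from its parent $x$ an offspring $y$ with probability $Q(x,y)$. It accepts $y$ if the fitness does not decrease. The operator is *symmetric* if $Q(x,y)=Q(y,x)$ for all $x,y$.

An *unbiased* operator chooses a number $j$ with some probability $P_j$ and flips a uniformly random set of $j$ bits. Such operators are symmetric. We fix a constant $0<c<1$ and call an unbiased operator *admissible* if $P_1,P_2\ge c$. Implicit constants may depend on $c$.

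For suitable $c$, the classic operator with mutation rate $1/n$ is admissible. So is the heavy-tailed operator $\mathrm{fmut}_\beta$ of [DLMN17] for any fixed $\beta>1$. It uses the rate $\alpha/n$ with probability proportional to $\alpha^{-\beta}$, for $\alpha=1,\dots,\lfloor n/2\rfloor$, and hence uses the rate $1/n$ with probability at least $1/\zeta(\beta)$.

The following fact is well known.

**Lemma 1.** *With an admissible operator and any initial solution, the EA reaches a matching within $O(n\log n)$ iterations, both in expectation and w.h.p.*

*Proof.* Removing an edge lowers the penalty by the number of its endpoints of degree at least two. Summed over the edges of $x$, this is at least $p(x)$. Since the penalty never increases, its expectation after $t$ iterations is at most $2n(1-c/n)^t$. ∎

From then on, the parent is always a matching and its size never decreases. For a matching $x$, we denote by $q(x)$ the probability that its offspring is a larger matching.

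## 4 Runtime Analysis for Arbitrary Graphs

### 4.1 A Fitness Level Method for Plateaus

For $\varphi:\mathcal M_k\to\mathbb R$, let
$$\mathcal E_k(\varphi)=\sum_{\{x,y\}\subseteq\mathcal M_k}Q(x,y)\big(\varphi(x)-\varphi(y)\big)^2+\sum_{x\in\mathcal M_k}q(x)\varphi(x)^2 .$$
The *escape rate* $\lambda_k$ is the largest number such that $\mathcal E_k(\varphi)\ge\lambda_k\sum_x\varphi(x)^2$ for all $\varphi$.

Bounding the time on each level separately would cost a factor of $\log N_k$ per level, which is too much for a tight exponent. We therefore treat all levels together.

**Lemma 2.** *Let $Q$ be symmetric, $1\le b\le\nu$, and $0<\lambda\le1$. Suppose that $\lambda_k\ge\lambda$ for all $k<b$. Then from any matching, the expected time to reach size at least $b$ is $O(b\log(n/\lambda)/\lambda)$.*

*Proof.* Let $X$ be the set of matchings of size less than $b$, and let $K$ be the transition matrix of the EA restricted to $X$. Put $R=4/\lambda^2$ and $\langle\varphi,\psi\rangle=\sum_{x\in X}R^{|x|}\varphi(x)\psi(x)$. By the symmetry of $Q$,
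$$\langle\varphi,(I-K)\varphi\rangle=\sum_{k<b}R^k\mathcal E_k(\varphi|_{\mathcal M_k})-\sum_{\substack{x,y\in X\\|x|<|y|}}R^{|x|}Q(x,y)\varphi(x)\varphi(y).$$
The first sum is at least $\lambda\langle\varphi,\varphi\rangle$. For $|x|<|y|$, we have
$$R^{|x|}\varphi(x)\varphi(y)\le\tfrac12R^{-1/2}\big(R^{|x|}\varphi(x)^2+R^{|y|}\varphi(y)^2\big).$$
All row and column sums of $Q$ equal one, so the second sum is at most $\frac\lambda2\langle\varphi,\varphi\rangle$. Hence $\langle\varphi,(I-K)\varphi\rangle\ge\frac\lambda2\langle\varphi,\varphi\rangle$.

Now perform the iterations at the times of a Poisson process of rate one. This does not change expected hitting times. Let $w_t(x)$ be the probability that the run started in $x$ is still in $X$ at time $t$. Then $\frac{d}{dt}w_t=-(I-K)w_t$, and therefore
$$w_t(x)^2\le\langle w_t,w_t\rangle\le e^{-\lambda t}\langle w_0,w_0\rangle\le e^{-\lambda t}\big((n+1)R\big)^b.$$
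Together with $w_t\le1$, this gives $\int_0^\infty w_t(x)\,dt\le\big(b\ln((n+1)R)+2\big)/\lambda$. ∎

To estimate escape rates, let $x\in\mathcal M_k$ and consider an augmenting path
$$v_0u_1v_1\dots u_jv_ju_{j+1},\qquad u_iv_i\in x\ \text{ for }1\le i\le j .$$
We call $j$ its *order*. Its *route* is the sequence of matchings $x=x^0,x^1,\dots,x^{j+1}$ defined as follows. For $i\le j$, the $i$-th move is the *swap* that replaces $u_iv_i$ by $v_{i-1}u_i$. The last move is the *addition* of $v_ju_{j+1}$. We regard a move as an ordered pair of matchings.

**Lemma 3.** *Let the operator be admissible. Suppose that each $x\in\mathcal M_k$ has a list of at least $A$ routes, repetitions allowed, each with at most $L$ moves. Suppose that in all lists together, each swap occurs at most $B$ times and each addition at most $nB$ times. Then $\lambda_k\ge cA/(n^2LB)$.*

*Proof.* Extend $\varphi$ by zero to $\mathcal M_{k+1}$. For each route of $x$, the Cauchy–Schwarz inequality gives $\varphi(x)^2\le L\sum_i(\varphi(x^{i-1})-\varphi(x^i))^2$. We sum this over all routes. A swap has probability at least $2c/n^2$, and each unordered pair accounts for at most two swaps. An addition has probability at least $c/n$. Thus $A\sum_x\varphi(x)^2\le LB(n^2/c)\,\mathcal E_k(\varphi)$. ∎

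### 4.2 The Runtime on an Individual Graph

For $0\le k<\nu$, let $T_k$ be the expected time to find a matching with more than $k$ edges, maximized over the initial solution.

**Theorem 4.** *For every graph and every $0\le k<\nu$, the following hold.*

*(i) With any admissible operator, $T_k=O(r_k\,n^2\nu^3\log n)$.*

*(ii) With any symmetric operator, $T_k\ge r_k/3$.*

*Proof.* (i) For every pair $x\in\mathcal M_k$, $z\in\mathcal M_{k+1}$, some component $P$ of $x\oplus z$ is an augmenting path for $x$. Choose one, orient it, and put its route on the list of $x$. Each list then has $N_{k+1}$ routes with at most $\nu$ moves.

Suppose that a given move $(x',x'')$ adds the edge $e$ and is the $i$-th move of the route for $(x,z)$. Then $x'$ arises from $x$ by flipping the first $2i-2$ edges of $P$. Let $y$ arise from $z$ by flipping the first $2i-1$ edges of $P$. Then $y\in\mathcal M_k$ and
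$$x\oplus z=x'\oplus y\oplus\{e\}.$$
So the move and $y$ determine $x\oplus z$, and hence $P$ as the component containing $e$. The matching $x$ agrees with $x'$ outside $P$ and consists of the even-numbered edges on $P$. This determines $x$ and $z$. Each move therefore occurs at most $N_k$ times.

Lemma 3 gives $\lambda_k\ge\lambda:=c/(n^2\nu r_k)$. By (1), the same bound holds on all lower levels, and $\lambda\le1$. Since $r_k\le n^\nu$, we have $\log(n/\lambda)=O(\nu\log n)$. The claim follows from Lemma 1, Lemma 2 with $b=k+1$, and $r_k\ge1/n$.

(ii) As $T_k\ge1$, we may assume $r_k>3$. Start from the uniform distribution on $\mathcal M_k$. The transition matrix restricted to $\mathcal M_k$ is symmetric and substochastic. Hence at all times, each $x\in\mathcal M_k$ is the parent with probability at most $1/N_k$. By symmetry and (1), the probability of leaving $\mathcal M_k$ in any given iteration is at most
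$$\frac1{N_k}\sum_{j>k}\ \sum_{y\in\mathcal M_j}\ \sum_{x\in\mathcal M_k}Q(x,y)\le\sum_{j>k}\frac{N_j}{N_k}\le\frac1{r_k-1}.$$
Thus $T_k\ge\sum_{t\ge0}\max\{0,1-t/(r_k-1)\}\ge(r_k-1)/2\ge r_k/3$. ∎

**Corollary 5.** *For every graph and every $k$, replacing the classic operator by any symmetric operator lowers $T_k$ by at most a factor of $O(n^5\log n)$.*

Theorem 4 also reduces polynomial runtime guarantees to counting. In a forest, for example, a matching is determined by the result of one augmentation and the two ends of the augmenting path. Hence $r_k\le2\nu^2$, and the polynomial runtime on trees from [GW06] extends to all admissible operators.

### 4.3 Computing Approximate Matchings

Let $D$ be the largest average degree of a subgraph of $G$. A subgraph of average degree $D$ has more than $D$ vertices, so $1\le D\le\sqrt{2n}$. For planar graphs, $D<6$.

**Theorem 6.** *Let $0<\varepsilon\le1$ be constant and $\ell=\lfloor1/\varepsilon\rfloor$. With an admissible operator and any initial solution, the EA finds a $(1+\varepsilon)$-approximation in expected time*
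$$O(n^2D^{\ell-1}\log n)=O(n^{(\ell+3)/2}\log n).$$

*Proof.* Since $\varepsilon(\ell+1)>1$, the constant
$$\sigma=\frac12\left(1-\frac{\ell+2}{(\ell+1)(1+\varepsilon)}\right)$$
is positive. Let $k<\nu/(1+\varepsilon)$ and $x\in\mathcal M_k$. The symmetric difference of $x$ and a maximum matching contains $\nu-k$ vertex-disjoint augmenting paths. At most $k/(\ell+1)$ of them have order greater than $\ell$. So at least $2\sigma\nu$ have order at most $\ell$.

Let $V(x)$ be the set of vertices covered by $x$. Call $v\in V(x)$ *heavy* if it has more than $2D/\sigma$ neighbors in $V(x)$. The degrees in the subgraph induced by $V(x)$ sum to at most $2\nu D$, so there are at most $\sigma\nu$ heavy vertices. Discard the paths containing one. The list of $x$ consists of one route for each remaining path, so it has at least $\sigma\nu$ entries.

We count the routes whose $i$-th move is a given pair $(x',x'')$. The added edge is $v_{i-1}u_i$, which leaves at most two choices for $v_{i-1}$. We reconstruct the path backwards. For $s=i-1,\dots,1$, the vertex $u_s$ is a neighbor of $v_s$ in $V(x')$, and $v_{s-1}$ is the partner of $u_s$ in $x'$. Since $V(x')\subseteq V(x)\cup\{v_0\}$ and $v_s$ is not heavy, there are at most $D'=2D/\sigma+1$ choices for $u_s$.

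These choices determine $x$. They also determine the route, because the paths of $x$ are disjoint. So at most $2(D')^{i-1}$ routes have the given $i$-th move.

For swaps we have $i\le\ell$, and for additions $i\le\ell+1$. As $D\le n$, Lemma 3 applies with $B=O(D^{\ell-1})$ and gives
$$\lambda_k=\Omega\left(\frac{\nu}{n^2D^{\ell-1}}\right).$$
Lemma 1 and Lemma 2 with $b=\lceil\nu/(1+\varepsilon)\rceil$ complete the proof. ∎

## 5 A Lower Bound for Classic and Heavy-Tailed Mutation

In this section, the operator is admissible, $\ell\ge1$ is a fixed integer, and $h$ is a large even integer. Implicit constants may depend on $\ell$.

### 5.1 The Graphs $G_{\ell,h}$

The graph $G_{\ell,h}$ has layers $V_0,\dots,V_\ell$ of $h$ vertices each. Its edges are of two types.

- For odd $i$, the layers $V_{i-1}$ and $V_i$ are joined by a perfect matching of *sparse* edges.
- For even $i\ge2$, they are joined by a complete bipartite graph of *dense* edges.
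- If $\ell$ is odd, $V_\ell$ is a clique of dense edges. If $\ell$ is even, $V_\ell$ carries a perfect matching of sparse edges.

We have $n=\Theta(h^2)$, and all degrees are at most $h+1$. The sparse edges form a perfect matching $S$, so $\nu=(\ell+1)h/2$.

For odd $i$, *block $i$* consists of the dense edges meeting $V_i$. The blocks are vertex-disjoint and span $V\setminus V_0$. The largest number of dense edges in a matching is therefore $a:=\ell h/2$. The *defect* $g(x)$ of a matching is $a$ minus its number of dense edges. We call a matching *trapped* if $g(x)\le h/\ln h$.

For odd $i$, permuting $V_i$ arbitrarily and moving the sparse partners in $V_{i-1}$ along is an automorphism. Let $\Gamma$ be the group generated by these maps.

**Lemma 7.**

*(i) Every matching satisfies $g(x)\ge\ell(|x|-a)$.*

*(ii) For all $s\ge0$, we have $N_{a+s}\le e^{O(h)}h^{a-\ell s}$.*

*(iii) The $\Gamma$-orbit of a trapped matching has at least $e^{-O(h)}h^a$ elements.*

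*Proof.* (i) A walk that alternates between sparse and dense edges moves monotonically through the layers, and can turn only by using an edge inside $V_\ell$. So there are no alternating cycles, and alternating paths have at most $2\ell+1$ edges. Since $S$ is perfect, every component of $x\oplus S$ is a path that starts and ends with a sparse edge. There are $\nu-|x|$ components, each with at most $\ell$ dense edges. Hence $a-g(x)\le\ell(\nu-|x|)=a-\ell(|x|-a)$.

(ii) A matching with $d$ dense edges is described by its sparse edges, the set of vertices covered by its dense edges, and $d$ choices of a partner. This gives at most $2^{O(h)}h^d$ possibilities, and $d\le a-\ell s$ by (i).

(iii) Let $x$ have $d_i$ edges in block $i$. Permute the odd layers one after another, in decreasing order of $i$. Permuting $V_i$ produces at least $d_i!$ configurations of block $i$ and does not affect higher blocks. Since $d!\ge e^{-h}h^d$ for all $d$, the orbit has size at least $\prod_id_i!\ge e^{-O(h)}h^{a-g(x)}$. Finally, $h^{g(x)}\le e^h$. ∎

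### 5.2 Leaving a Trapped Matching

We bound the distribution of the parent by a weight function that grows only slowly under the dynamics. Weights depending only on the size would lose a factor of $h$. We recover it by giving less weight to matchings with free edges, which the EA leaves quickly.

Let $\operatorname{ext}(x)$ be the largest number of disjoint free edges of a matching $x$. Put $\rho=\nu/n=\Theta(1/h)$. Choose a constant $C>8$ with $\sum_{i\ge1}4i^2(8/C)^i\le c$, and let $\eta=C\rho$, which is less than one for large $h$. For a parameter $\theta\ge1$, define
$$\mu(x)=\theta^{|x|-a}\,\eta^{\operatorname{ext}(x)}.$$

**Lemma 8.** *Let $K$ be the transition matrix of the EA on the matchings of $G_{\ell,h}$. Then $\mu K\le(1+\gamma)\mu$, where $\gamma=O(1/(n\theta))$ uniformly in $\theta$.*

*Proof.* Fix a matching $y$. With all sums ranging over matchings, the symmetry of $Q$ gives
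$$\frac{(\mu K)(y)}{\mu(y)}-1=\sum_{|x|<|y|}Q(y,x)\frac{\mu(x)}{\mu(y)}+\sum_{|x|=|y|}Q(y,x)\left(\frac{\mu(x)}{\mu(y)}-1\right)-q(y).\tag2$$
We can thus regard $x$ as a random offspring of $y$.

Suppose that $x$ arises by removing $s$ edges and adding $i$ edges. Take a largest matching containing $y$. Delete from it the at most $2i$ edges that meet an added edge, and then insert the added edges. The result is a matching containing $x$. Hence $\operatorname{ext}(x)\ge\operatorname{ext}(y)+s-2i$, and
$$\mu(x)/\mu(y)\le(\eta/\theta)^{s-i}\eta^{-i}.\tag3$$
The probability of removing $s$ edges and adding $i$ edges is at most $\binom{s+i}{s}\rho^s\le2^{s+i}\rho^s$. With $d=s-i$, the first sum in (2) is therefore at most
$$\sum_{d\ge1}(2\rho\eta/\theta)^d\sum_{i\ge0}(4/C)^i=O(\rho^2/\theta)=O(1/(n\theta)).$$

It remains to show that the second sum is at most $q(y)$. Let $y$ have $F$ free edges, so that $q(y)\ge cF/n$. A term is positive only if $\operatorname{ext}(x)<\operatorname{ext}(y)$. This requires that some added edge $e$ meets a free edge of $y$. Either $e$ is itself free, or it meets exactly one edge $e'\in y$, which must then be removed. There are $F$ choices of $e$ in the first case and at most $2F(h+1)$ pairs $(e,e')$ in the second.

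Conditional on flipping $e$, or both $e$ and $e'$, the other flips are uniform among the remaining edges. So the probability of such a mutation with $s=i$ is at most
$$F\,\frac{2i}n\,(8\rho)^i+2F(h+1)\Big(\frac{2i}n\Big)^2(8\rho)^{i-1}\le4i^2(8\rho)^i\,\frac Fn,$$
where we used $(h+1)/n\le2\rho$. By (3) and the choice of $C$, the second sum in (2) is at most $cF/n$. ∎

**Theorem 9.** *Let $0<\varepsilon<1/\ell$ be constant. Run the EA on $G_{\ell,h}$ from a $\Gamma$-invariant initial distribution, and suppose that it w.h.p. visits a trapped matching. Then w.h.p. it needs $\Omega(n^{(\ell+3)/2})$ iterations to find a $(1+\varepsilon)$-approximation.*

*In particular, this holds when the initial solution is a uniformly random matching of defect zero.*

*Proof.* We have $\nu/(1+\varepsilon)=a+\delta h$ for a constant $\delta>0$. Let $\theta=\kappa h^\ell$ with a constant $0<\kappa\le1/2$ to be chosen below. None of the terms $O(h)$ in this proof depends on $\kappa$.

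Let $x_t$ be the parent at time $t$, and let $\tau$ be the first time it is a trapped matching. The probability $\Pr[\tau<\infty,\ x_\tau=x]$ is constant on $\Gamma$-orbits. By Lemma 7 (iii), it is at most $e^{O(h)}h^{-a}$.

Applying Lemma 7 (i) to a largest matching containing $x$, we see that
$$a-g(x)\le|x|\le|x|+\operatorname{ext}(x)\le a+g(x).$$
So every trapped $x$ has $\mu(x)\ge\theta^{-g(x)}\eta^{2g(x)}\ge e^{-O(h)}$. The distribution of $x_\tau$ is thus bounded by $e^{O(h)}h^{-a}\mu$.

Let $t=\lfloor hn\theta\rfloor=\Theta(n^{(\ell+3)/2})$. Then $(1+\gamma)^t=e^{O(h)}$. The strong Markov property, Lemma 8, and Lemma 7 (ii) give
$$\Pr\big[\tau<\infty,\ |x_{\tau+t}|\ge a+\delta h\big]\le e^{O(h)}h^{-a}\sum_{s\ge\delta h}N_{a+s}\theta^s\le e^{O(h)}\sum_{s\ge\delta h}\kappa^s.$$
For sufficiently small $\kappa$, this is at most $e^{-h}$. Since the EA is elitist, w.h.p. no approximation is found by time $\tau+t$. ∎

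### 5.3 Random Initialization

For odd $\ell$, the EA runs into the trap by itself. It first matches almost all of the clique internally, and swaps then fill the other blocks.

**Theorem 10.** *Let $\ell\ge3$ be odd. From a uniformly random bit string, the EA on $G_{\ell,h}$ w.h.p. visits a trapped matching. Hence the lower bound of Theorem 9 applies.*

*Proof.* Let $J=\ln^2n$. Call the vertices outside $V_0$ *inner*, and likewise the $n-h$ edges between them. Call the $h$ sparse edges meeting $V_\ell$ *central*. They are inner because $\ell\ge3$.

**Phase 1: thinning out.** Consider an auxiliary run with the same initial solution and the same bit flips, but with the penalty
$$\tilde p(x)=\sum_{v\text{ inner}}(\deg_x(v)-1).$$
This equals $p(x)$ whenever $x$ covers all inner vertices. It depends on the inner edges of $x$ only through their number. The law of the auxiliary run is therefore invariant under all permutations of the inner edges.

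Let $\tau_1$ be the first time the auxiliary parent has at most $hJ$ inner edges. W.h.p. the initial solution covers all inner vertices and has between $0.4n$ and $0.6n$ edges. As $\tilde p$ does not increase, no later parent has more than $0.6n$ inner edges.

Before $\tau_1$, the parent thus contains at least $hJ$ inner edges and misses at least $hJ$ of them. If at most $n/2$ bits flip, each of the former is in the offspring with probability at least $1/2$. Otherwise this holds for the latter. By a Chernoff bound, the offspring has at least $hJ/4$ inner edges with probability $1-n^{-\omega(1)}$.

By the invariance, these edges form a uniformly random set of their size, also when we condition on $\tau_1$ not having been reached. Every inner vertex lies in at least $h-1$ inner edges, so it is left uncovered with probability $e^{-\Omega(J)}=n^{-\omega(1)}$. Hence w.h.p. all offspring up to time $\min\{\tau_1,n^2\}$ cover all inner vertices, and the two runs agree until then. By Lemma 1, w.h.p. $\tau_1\le n^2$.

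The invariance also shows that the auxiliary parent at time $\tau_1$ has $O(J)$ central edges in expectation. So w.h.p. the true run reaches a parent that has $O(hJ)$ edges, at most $\sqrt h$ of them central, and that covers all inner vertices. Since $2|x|\le p(x)+|V|$ and the penalty does not increase, all later parents have $O(hJ)$ edges.

**Excluding long mutations.** Suppose that such a parent covers at least $h/4$ inner vertices. Then, for a constant $\alpha>0$, at least $2\alpha n$ edges are neither present nor free. With probability $1-e^{-\Omega(j)}$, a mutation of $j>J$ bits adds at least $\alpha j$ of them and removes fewer than $\alpha j/2$ edges. This increases the penalty.

From now on, we analyze the run in which all mutations of more than $J$ bits are rejected. We will see that w.h.p. it keeps $h/4$ inner vertices covered during the polynomially many iterations considered. It therefore agrees w.h.p. with the true run. In each iteration, any $s$ given edges all change with probability at most $(J/n)^s$.

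**Phase 2: filling the clique.** This phase lasts a fixed number $O(n\log n)$ of iterations, after which the parent is w.h.p. a matching by Lemma 1. Let $U_t$ be the number of uncovered vertices of $V_\ell$, which is initially zero.

Each iteration removes $\tilde O(1/h)$ edges in expectation, for a total of $\tilde O(h)$. Each removal increases $U_t$ by at most two. On the other hand, with probability at least $c\binom{U_t}2/n$, a one-bit flip adds a free clique edge and lowers $U_t$ by two. The total decrease cannot exceed the total increase, so
$$\mathbb E\Big[\sum_tU_t(U_t-1)/n\Big]=\tilde O(h).\tag4$$

By (4), an expected number of $\tilde O(h^{5/3})$ iterations start with $U_t\ge h^{2/3}$. These iterations remove $\tilde O(h^{2/3})$ edges in expectation. The maximum of $U_t$ is at most $h^{2/3}+2J$ plus twice the number of these removals. Hence w.h.p. $U_t\le h^{3/4}$ throughout the phase.

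An accepted mutation can add a central edge only if that edge is free or some edge is removed. There are at most $U_t$ free central edges. The expected number of central edges added in iteration $t$ is thus at most
$$U_tJ/n+h\cdot O(hJ)\cdot(J/n)^2=\tilde O\big((U_t+1)/n\big).$$
By (4) and $U_t\le\sqrt h+1+U_t(U_t-1)/\sqrt h$, these terms sum to $\tilde O(\sqrt h)$ in expectation.

For a matching, let $g_i$ be the number of edges by which it falls short of a perfect matching of block $i$, so that $g=\sum_ig_i$. W.h.p. the phase ends with a matching that has at most $h^{3/4}$ central edges and at most $h^{3/4}$ uncovered clique vertices. Then $g_\ell\le h^{3/4}$. In particular, this and all later matchings have at least $h/4$ edges, and so cover at least $h/4$ inner vertices.

**Phase 3: filling the other blocks.** This phase lasts $\lceil h^{7/2}\rceil$ iterations. Call an accepted mutation *harmful* if it increases some $g_i$. It then removes a dense edge and adds at least one edge. Every added edge is free or adjacent to a removed edge. There are three cases.

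1. *A free edge is added.* If the parent has $F_t$ free edges, this case has probability at most $F_t\nu(J/n)^2=\tilde O(1/h)\cdot F_t/n$. The matching grows with probability at least $cF_t/n$, so $\mathbb E[\sum_tF_t/n]=O(h)$. This case occurs $\tilde O(1)$ times in expectation.
2. *No free edge is added, and at least two edges are removed.* Two edges of the parent and an edge adjacent to one of them all flip. This has probability $O(h^3)(J/n)^3=\tilde O(h^{-3})$.
3. *No free edge is added, and exactly one edge is removed.* The added edges are adjacent to it and lie outside its block, so they are sparse. This has probability $O(h)(J/n)^2=\tilde O(h^{-3})$.

Each harmful mutation removes at most $J$ edges. The expected total increase of all $g_i$ is therefore $\tilde O(\sqrt h)$, and w.h.p. $g_\ell\le2h^{3/4}$ throughout the phase.

Consider an iteration whose parent has $g_\ell\le2h^{3/4}$ but is not trapped. Choose an odd $i$ maximizing $2^ig_i$. Then $g_i=\Omega(h/\ln h)$, so $i<\ell$, and $g_{i+2}\le g_i/4$. The parent has at most $2g_{i+2}\le g_i/2$ sparse edges between $V_{i+1}$ and $V_{i+2}$. So at least $g_i/2$ vertices $w\in V_{i+1}$ are uncovered.

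Take any such $w$ and any of the $g_i$ vertices $v\in V_i$ not covered by a dense edge. Add $vw$, and remove the sparse edge at $v$ if it is present. This flip of one or two bits is accepted and lowers $g$. Hence $g$ decreases with probability $\Omega(g_i^2/n^2)=\tilde\Omega(h^{-2})$.

The expected total decrease of $g$ is at most $a+\tilde O(\sqrt h)=O(h)$. The expected number of iterations of this kind is therefore $\tilde O(h^3)$. By Markov's inequality, w.h.p. they do not fill the whole phase, so a trapped matching is visited. ∎

We can now compare the upper and lower bounds. The lower bounds refer to the infinitely many values of $n$ attained by the graphs $G_{\ell,h}$.

**Corollary 11.** *Let $0<\varepsilon<1$ be constant. For any admissible operator, consider the expected time to find a $(1+\varepsilon)$-approximation, maximized over graphs with $n$ edges.*

*(i) If $1/\varepsilon$ is not an integer and $\ell=\lfloor1/\varepsilon\rfloor$, then for worst-case initialization this time is $\Omega(n^{(\ell+3)/2})$ and $O(n^{(\ell+3)/2}\log n)$. If in addition $\ell\ge3$ is odd, the same holds for random initialization.*

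*(ii) For every $\varepsilon<1/3$, the time with random initialization is $\Omega(n^{1/(2\varepsilon)+1/2})$ and $O(n^{1/(2\varepsilon)+3/2}\log n)$.*

*Proof.* Combine Theorems 6, 9, and 10. For the lower bound in (ii), use the largest odd integer below $1/\varepsilon$, which is at least $\max\{3,\,1/\varepsilon-2\}$. ∎

## 6 Conclusions

The (1+1) EA approximates matchings much faster than was known. Its runtime exponent grows like $1/(2\varepsilon)$ rather than $2/\varepsilon$, and on planar graphs and graphs of bounded degree it is at most $2+o(1)$ for every fixed $\varepsilon$. One-bit and two-bit flips achieve this. For worst-case initialization, heavy tails gain at most a fixed polynomial factor on any graph. This separates matchings from jump functions and bipartite vertex covers, where the gain can be superpolynomial.

Three gaps remain. Our bounds differ by a logarithmic factor, so they do not compare the leading constants of different operators. For integer $1/\varepsilon\ge2$, the worst-case exponent is determined only up to $1/2$. Finally, we have not proved that random initialization leads into the trap when $\ell$ is even or equal to one.
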